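# Minimax Optimal Instrumental Variable Value Iteration in Any State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged decisions often depend on variables that were never recorded, and instrumental variables (IVs) make it possible to learn a policy from such logs. We determine, up to logarithmic factors, how much data this takes in the confounded Markov decision process of Liao et al. (2024). With horizon $H$, $d_\phi$ state-action features, $d_\psi$ instrument features and instrument strength $\mu_{\rm IV}$, an $\epsilon$-optimal policy requires
$$\widetilde\Theta\big((H^3d_\phi\,\epsilon^{-2}+d_\psi)/\mu_{\rm IV}\big)$$
transitions, for every $\epsilon$ up to a constant multiple of $H$. The earlier bound was $O(\mu_{\rm IV}^{-4}\mu_B^{-2.5}H^4d_x\epsilon^{-2})$. The smallest eigenvalue $\mu_B$ of the instrument covariance disappears. So does the state dimension $d_x$, although the logged actions may depend arbitrarily on a $d_x$-dimensional confounder. When whole episodes are observed, the optimal leading term is $H^2d_\phi/(\mu_{\rm IV}\epsilon^2)$ episodes.

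## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from decisions that somebody else has made. That person may have acted on information missing from the log. If the same information also moves the next state, regressing next states on actions gives the wrong dynamics. An instrumental variable shifts the action, has no other route to the next state, and is independent of the missing information. It therefore isolates a part of the variation in the actions that can be trusted.

**Example 1 (A large state with few treatment features).** A patient's state may consist of thousands of measurements, while its mean response to treatment is driven by a few known features such as dose and severity score. A randomized dosing suggestion is an instrument. It is a weak one if physicians seldom follow it. The cost of a weak instrument and the cost of each extra measurement then decide whether a dataset is large enough.

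Liao et al. (2024) modeled such problems by a confounded Markov decision process with instrumental variables (CMDP-IV). Their IV-aided Value Iteration (IVVI) estimates the transition matrix and plans in the estimated model. With a suitable initialization, it finds an $\epsilon$-optimal policy from $O(\mu_{\rm IV}^{-4}\mu_B^{-2.5}H^4d_x\epsilon^{-2})$ samples. They give no lower bound, which leaves a question:

> *How many confounded transitions are necessary and sufficient to learn a near-optimal policy with an instrument?*

We settle it up to logarithmic factors, in three steps.

First, we turn a batch of confounded data into a Gaussian mixture kernel. The kernel integrates any fixed function accurately at all state-action pairs, with no dependence on $d_x$. The obstacle is that the first-stage matrix of an IV regression is itself a function of the confounders.

Second, we plan with only $O(\log H)$ such kernels, by repeatedly bisecting the horizon. This gives the sample complexity $\widetilde O((H^3d_\phi\epsilon^{-2}+d_\psi)/\mu_{\rm IV})$ at every accuracy. A known bound on the norm of the transition matrix enters through a logarithm.

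Third, we prove that both terms are necessary, already for $d_x=1$. We also prove that a bound free of $d_x$ cannot be free of that norm as well.

### 1.1 Related Work

**RL with instruments.** The closest work is Liao et al. (2024), whose model and performance metric we keep. Yu et al. (2022) use conditional moment restrictions and pessimism in a related strategic model. They obtain a $T^{-1/2}$ rate for general function classes under partial coverage, a setting we do not treat. Fu et al. (2022) and Xu et al. (2023) study discrete instruments under different identifying assumptions.

**Finite-sample IV regression.** Finite-sample guarantees are known for minimax estimators (Dikkala et al., 2020), the classical linear estimator (Xia et al., 2024) and streaming estimators (Chen et al., 2024). An estimator with the classical variance, followed by planning and Pinsker's inequality, leads to the rate $H^3(d_x+d_\phi)/(\mu_{\rm IV}\epsilon^2)$. We record this benchmark in Theorem 1(i) and improve on it in Theorem 1(ii). Our first stage is a split-sample construction (Angrist and Krueger, 1995; Belloni et al., 2012). It uses the predictor of Vovk (2001) and Azoury and Warmuth (2001), with a leverage argument in the spirit of Forster and Warmuth (2002). Our second lower bound exploits the fact that an unknown design covariance can hide a linear signal; see Verzelen and Gassiat (2018) for this phenomenon in regression.

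**Gaussian dynamics without confounding.** The unconfounded model is the kernelized nonlinear regulator, studied online by Kakade et al. (2020) and offline by Uehara and Sun (2022). We split one Gaussian observation into several noisier independent ones. This is a classical device, called Gaussian cloning by Brennan et al. (2018).

**Horizon dependence.** For finite MDPs with a simulator, the $H^3/\epsilon^2$ rate goes back to Azar et al. (2013). Agarwal et al. (2020) and Li et al. (2020) extend it to policy learning for $\epsilon\le\sqrt H$ and $\epsilon\le H$, respectively. They use independence of the samples across state-action pairs, which our kernels lack. Variance reduction reaches $\epsilon\le\sqrt H$ (Jin et al., 2024), and a recent preprint (arXiv:2612.20059) covers the full range with a model-free method for finite MDPs. We borrow from Sidford et al. (2018) the idea of certifying a policy by a Bellman inequality, and from Howard and Matheson (1972) the risk-sensitive Bellman operator.

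### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. Let $\operatorname{osc}V=\sup V-\inf V$ and $Pf=\int f\,dP$. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors, none of which involves $d_x$ or $\mu_B$.

## 2 Problem Setup

A CMDP-IV has state space $\mathbb R^{d_x}$, action space $\mathcal A$, horizon $H$, known rewards $r_h(x,a)\in[0,1]$, a known noise level $\sigma>0$ and an unknown transition function $F^*$.

### 2.1 Evaluation Setting

A policy $\pi=\{\pi_h\}$ is run through
$$a_h\sim\pi_h(\cdot\mid x_h),\qquad x_{h+1}\sim P(\cdot\mid x_h,a_h):=\mathcal N(F^*(x_h,a_h),\sigma^2I).$$
Its value is $V_h^\pi(x)=\mathbb E_\pi[\sum_{i=h}^H r_i(x_i,a_i)\mid x_h=x]$, and $V_h^*=\sup_\pi V_h^\pi$. Its suboptimality is $\|V_1^*-V_1^\pi\|_\infty$.

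We write maxima over actions as if they were attained by measurable selectors, as they are for finite $\mathcal A$. For general Borel models, use suprema, and let the output policy be a universally measurable $1/N$-maximizer (Bertsekas and Shreve, 1978, Chapter 7), with $N$ as in Algorithm 1. This changes only constants.

### 2.2 Observation Setting

The logged episodes follow
$$a_h\sim\pi_{b,h}(\cdot\mid x_h,z_h,e_h),\qquad x_{h+1}=F^*(x_h,a_h)+e_h .$$
The initial state, the instruments $z_h\sim\mathcal P_z$ and the confounders $e_h\sim\mathcal N(0,\sigma^2I)$ are mutually independent. The confounders are unobserved, and $\pi_b$ and $\mathcal P_z$ are unknown. Let $\bar d$ be the law of the transition $(x_h,a_h,z_h,x_{h+1})$ at a uniformly random step $h$.

**Assumption 1 (Observation data).** We observe $T$ i.i.d. records of $q$ transitions each. Either $q=1$ and a record is a draw from $\bar d$, or $q=H$ and a record is a whole episode.

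The main theorem of Liao et al. concerns $q=1$. In both cases, a uniformly chosen transition of a record has law $\bar d$. Also, the confounders of the observed transitions are i.i.d. and jointly independent of the observed instruments.

## 3 IV-Aided Value Iteration by Bisection

We are given feature maps $\phi(x,a)\in\mathbb R^{d_\phi}$ and $\psi(z)\in\mathbb R^{d_\psi}$. We model $F^*=W^*\phi$ with $\|W^*\|\le R\sigma$; the formal assumptions are in Section 4. In this section and in the proofs we divide states by $\sigma$, so that $\sigma=1$.

### 3.1 A Gaussian Summary of a Batch

Let $m(z)=\mathbb E_{\bar d}[\phi(x,a)\mid z]$. From a group of i.i.d. transitions with features $(\phi_s,\psi_s)$, we estimate it by
$$\hat m(z)=\operatorname{Proj}\Big[\Big(\sum_s\phi_s\psi_s^\top\Big)\Big(\sum_s\psi_s\psi_s^\top+\psi(z)\psi(z)^\top\Big)^{\dagger}\psi(z)\Big],\tag{1}$$
where $\operatorname{Proj}$ is the projection onto the unit ball. We form $J$ such estimates $\hat m_1,\dots,\hat m_J$ from disjoint groups.

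Now take a fresh batch of $n$ records. Let $\Phi$, $X'$, $E$ and $\Omega_j$ have one row per transition, equal to $\phi_t^\top$, $x_t'^\top$, $e_t^\top$ and $\hat m_j(z_t)^\top$, respectively. As a function of $\Omega_j$ alone, choose a matrix $U_j$ with $d_\phi$ orthonormal columns whose span contains the columns of $\Omega_j$. Put $M_j=\Phi^\top U_j$ and $Y_j=X'^\top U_j$. Then
$$Y_j=W^*M_j+G_j,\qquad G_j:=E^\top U_j .\tag{2}$$
Since $U_j$ is independent of $E$, each $G_j$ is exactly a standard Gaussian $d_x\times d_\phi$ matrix. Because of confounding, $G_j$ and $M_j$ are in general dependent.

The *summary* $(M,Y)$ of the batch is the pair $(M_j,Y_j)$ with the largest $\sigma_{\min}(M_j)$.

### 3.2 A Mixture Kernel

Let $N\ge1$ be an integer with $\sigma_{\min}(M)\ge2\sqrt N$. Fix in advance a $\zeta$-net $\mathcal C$ of the ball of radius $1/2$ in $\mathbb R^{d_\phi}$, contained in that ball, with
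$$\zeta=\frac1{3R(HT)^2},\qquad |\mathcal C|\le(1+1/\zeta)^{d_\phi}.$$
Let $\omega=\omega(x,a)$ be a point of $\mathcal C$ nearest to $\sqrt N M^{-1}\phi(x,a)$. Draw independent standard Gaussian $d_x\times d_\phi$ matrices $\Gamma_1,\dots,\Gamma_N$, with average $\bar\Gamma$, and define
$$\hat P(\cdot\mid x,a)=\frac1N\sum_{i=1}^N\mathcal N\Big(\big(Y/\sqrt N+\Gamma_i-\bar\Gamma\big)\omega,\ (1-\|\omega\|^2)I\Big).\tag{3}$$
The estimation error thus supplies part of the transition noise. In a plug-in model it would be added on top of that noise.

### 3.3 Algorithm

For a bounded function $V$ and a probability measure $P$, let
$$\rho_\lambda(V;P)=-\lambda^{-1}\log P\exp(-\lambda V)\quad(\lambda>0),\qquad \rho_0(V;P)=PV.$$

---

**Algorithm 1 (IVVI by bisection).** Input: the data, a lower bound $\mu$ on the instrument strength, $R$ and $\delta$. Set
$$J=\lceil\log_2(4/\delta)\rceil,\quad K=\lceil\log_2H\rceil+1,\quad n=\lfloor T/(2K)\rfloor,\quad N=\lfloor nq\mu/32\rfloor,$$
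$$\iota=d_\phi\log(RHT/\delta),\qquad \eta=\sqrt{\iota/(HN)},\qquad \lambda_\ell=2\eta(K-\ell).$$

**Phase 1 (Estimation).**

1. From the first half of the data, form $J$ groups of $\lfloor T/(2J)\rfloor$ records. Keep one uniformly chosen transition per record and compute $\hat m_1,\dots,\hat m_J$ by (1).
2. From the second half, form $K$ batches of $n$ records. Compute their summaries and their kernels $\hat P_1,\dots,\hat P_K$ by (3), with fresh $\Gamma_i$ for each. If $N=0$, or if some summary has $\sigma_{\min}(M)<2\sqrt N$, output any policy.

**Phase 2 (Value iteration).** Define
$$(\hat{\mathbb T}^\ell_hV)(x)=\max_a\big\{r_h(x,a)+\rho_{\lambda_\ell+\eta}(V;\hat P_\ell(\cdot\mid x,a))\big\}.$$

3. Start with the single block $[1,H+1)$ and $\hat V_{H+1}=0$.
4. For $\ell=1,\dots,K-1$, split each current block $[s,t)$ with $t-s\ge2$ at $p=\lfloor(s+t)/2\rfloor$, and store
$$\hat V_p=\hat{\mathbb T}^\ell_p\hat{\mathbb T}^\ell_{p+1}\cdots\hat{\mathbb T}^\ell_{t-1}\hat V_t .$$
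5. Output the policy $\hat\pi$ for which $\hat\pi_h(x)$ attains the maximum in $(\hat{\mathbb T}^K_h\hat V_{h+1})(x)$.

---

After Step 4 every block has length one, so $\hat V_2,\dots,\hat V_{H+1}$ are all defined. There are $O(HK)$ backups. Like IVVI, the algorithm presupposes Gaussian integration and maximization over actions. Our guarantees concern sample size, not the cost of these operations.

If an estimate of $W^*$ is also wanted, treat the whole second half as one batch and set $\hat W=YM^{-1}$.

## 4 Theory

With expectations under $\bar d$, let $A=\mathbb E[\psi\phi^\top]$ and $B=\mathbb E[\psi\psi^\top]$. The next four assumptions are those of Liao et al., except that we name a bound $R$ on $W^*$.

**Assumption 2 (Bounded feature maps).** $\|\phi\|\le1$ and $\|\psi\|\le1$ everywhere.

**Assumption 3 (Nondegenerate feature maps).** $A$ has full column rank and $B$ is invertible.

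**Assumption 4 (Linear representation).** $F^*=W^*\phi$, with $\|W^*\|\le R\sigma$ and $R\ge1$.

**Assumption 5 (Realizability).** $m(z)$ is a linear function of $\psi(z)$.

**Instrument strength.** Put $\mu_{\rm IV}=\sigma_{\min}(A^\top B^{-1}A)$ and $\mu_B=\sigma_{\min}(B)$. Assumption 5 gives $m=A^\top B^{-1}\psi$, so $A^\top B^{-1}A=\mathbb E[mm^\top]$. This matrix and $B$ have trace at most one. Hence
$$d_\phi\le d_\psi\le\mu_B^{-1},\qquad d_\phi\le\mu_{\rm IV}^{-1}.\tag{4}$$

### 4.1 Upper Bound

**Theorem 1.** Let Assumptions 1–5 hold, and let $0<\mu\le\mu_{\rm IV}$, $0<\delta\le1/2$ and $T\ge Cd_\psi\log(1/\delta)/\mu$. Each of the following holds with probability at least $1-\delta$.

(i) The estimation error obeys
$$\|\hat W-W^*\|_F^2\le C\sigma^2\,\frac{d_xd_\phi+\log(1/\delta)}{\mu qT},$$
and an optimal policy of the model $\hat W\phi$ has suboptimality at most $C\sqrt{H^3(d_x+d_\phi+\log(1/\delta))/(\mu qT)}$.

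(ii) The output of Algorithm 1 obeys
$$\|V_1^*-V_1^{\hat\pi}\|_\infty\le C\sqrt{\frac{H^3d_\phi\log(RHT/\delta)\log^3(2H)}{\mu qT}} .$$

Appendix A sketches the argument, and Appendix B.1 gives the proof. Suboptimality never exceeds $H$, so the choice $\delta=\epsilon/(2H)$ turns (ii) into a bound in expectation. For every $\epsilon\le H$, expected suboptimality $\epsilon$ is therefore reached with
$$T=\widetilde O\Big(\frac1{\mu}\Big(\frac{H^3d_\phi}{q\,\epsilon^2}+d_\psi\Big)\Big)\tag{5}$$
records.

**Remark 1 (Comparison with IVVI).** Take $q=1$ and $\mu=\mu_{\rm IV}$. By (4), the bound (5) is at most $\widetilde O(\mu_{\rm IV}^{-2}H^3\epsilon^{-2}+\mu_{\rm IV}^{-1}\mu_B^{-1})$. Compared with $\mu_{\rm IV}^{-4}\mu_B^{-2.5}H^4d_x\epsilon^{-2}$, it improves the dependence on each of $\mu_{\rm IV}$, $\mu_B$, $H$ and $d_x$. It needs no good initial estimate. Part (i) does not use $R$.

**Remark 2 (Why the planner must change).** Let $H=2$, $q=1$, $\mathcal A=\{0,1\}$, $\phi=a$, $\psi=1$ and $W^*=0$, and let the behavior policy always play $1$. Take $r_1=\frac12\mathbf 1\{a=0\}$ and $r_2=\mathbf 1\{\|x\|^2>d_x+d_x^{2/3}\}$. Here $\hat W$ is an average of noise vectors, and $\|\hat W\|^2$ is of order $d_x/T$. Fix $T$ and let $d_x\to\infty$. The value of action $1$ tends to $1$ in the estimated model and to $0$ in the true one. Plug-in planning thus loses nearly $1/2$, however large $T$ is.

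### 4.2 Lower Bounds

Let $\mathfrak M$ be the class of CMDP-IVs that satisfy Assumptions 2–5, have horizon $H$ and state dimension $d_x$, and obey $d_\phi\le d$, $d_\psi\le k$ and $\mu_{\rm IV}\ge\mu$. A learner may be randomized and may know everything except $W^*$, $\mathcal P_z$ and $\pi_b$.

**Theorem 2.** Let $H\ge2$, $d_x\ge1$, $2\le d\le k$, $0<\mu\le1/(5d)$ and $R\ge15\sqrt H$. Under Assumption 1, every learner satisfies the following.

(i) $\displaystyle\sup_{\mathfrak M}\mathbb E\|V_1^*-V_1^{\hat\pi}\|_\infty\ge c\min\Big\{H,\sqrt{H^3d/(\mu qT)}\Big\}$.

(ii) If $qT\le k/(100\mu)$, then $\displaystyle\sup_{\mathfrak M}\mathbb E\|V_1^*-V_1^{\hat\pi}\|_\infty\ge cH$.

By (4), the restriction on $\mu$ excludes only a constant factor of its possible range. Theorem 2 and (5) together give the answer to our question.

**Corollary 3 (Minimax sample complexity).** Under the conditions of Theorem 2, let $q=1$ and $0<\epsilon\le cH$. The least $T$ for which some learner has expected suboptimality at most $\epsilon$ throughout $\mathfrak M$ is
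$$\widetilde\Theta\Big(\frac{H^3d}{\mu\epsilon^2}+\frac k\mu\Big).$$

The factor $\log R$ in Theorem 1(ii) cannot simply be deleted.

**Proposition 4.** For each integer $p\ge2$ there are CMDP-IVs with $H=2$, $d_\phi=d_\psi=\mu_{\rm IV}=1$, $d_x=p+1$ and $R=13p$ on which every learner has worst-case expected suboptimality at least $1/12$ whenever $T\le\frac14\log p-1$.

## 5 Conclusion and Discussions

Up to logarithms, $T$ confounded transitions are worth $\mu_{\rm IV}T$ effective samples. Of these, $d_\psi$ are needed to find the useful instruments and $H^3d_\phi/\epsilon^2$ are needed to plan. Neither cost grows with the dimension of the state or of the confounder.

Three gaps remain. We have not optimized the logarithmic factors. For whole episodes the leading term $H^2d_\phi/(\mu_{\rm IV}\epsilon^2)$ is matched, but our bounds on the additive term differ by a factor $H$. Finally, the instances behind Theorem 2(ii) have very small $\mu_B$, so the additive term may be smaller when $B$ is known or well conditioned.

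## Appendix A. Proof Sketch

For a fixed $\omega$, the random parts of the $N$ means in (3) are i.i.d. $\mathcal N(0,\|\omega\|^2I)$. Each component adds the missing variance $1-\|\omega\|^2$, so Bernstein's inequality applies in any dimension. The actual $\omega(x,a)$ depends on the confounders through $M$. However, it lies in a fixed set of log-cardinality $O(\iota)$, and a union bound over that set pays for all of this dependence.

The resulting guarantee covers only functions chosen independently of the batch. A new batch for each step would lose a factor $H$. Instead, we trap each empirical operator between two true operators with nearby risk parameters. By monotonicity the same holds for their compositions, so one batch can compute the midpoint values of all current blocks. Each level of bisection uses up a small amount of risk aversion. After the last level, the stored functions satisfy a one-step Bellman inequality that certifies $\hat\pi$.

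## Appendix B. Proofs

### B.1 Proof of Theorem 1

We use three lemmas, proved in Appendix C.

**Lemma 5 (First stage).** The estimate (1) from $n_0$ transitions satisfies $\mathbb E\|\hat m-m\|^2_{L^2(\mathcal P_z)}\le d_\psi/(n_0+1)$.

**Lemma 6 (Strength of a summary).** Fix $\hat m_1,\dots,\hat m_J$, and suppose that $\|\hat m_j-m\|^2_{L^2(\mathcal P_z)}\le\mu/16$ for some $j$. If $\delta'\le1/2$ and $n\mu\ge Cd_\phi\log(1/\delta')$, then a batch of $n$ records has $\sigma_{\min}(M)^2\ge nq\mu/8$ with probability at least $1-\delta'$.

**Lemma 7 (Accuracy of the kernel).** Fix $\hat m_1,\dots,\hat m_J$, a number $\lambda\in[\eta,1/H-\eta]$, and at most $2H$ functions $V$ with $\operatorname{osc}V\le H$. With probability at least $1-\delta/(4K)$, either $\sigma_{\min}(M)<2\sqrt N$, or for all these $V$ and all $(x,a)$,
$$\rho_{\lambda+\eta}(V;P(\cdot\mid x,a))-b\ \le\ \rho_\lambda(V;\hat P(\cdot\mid x,a))\ \le\ \rho_{\lambda-\eta}(V;P(\cdot\mid x,a))+b,\tag{6}$$
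where $b=C\iota/(\eta N)$.

The condition on $T$ gives $\lfloor T/(2J)\rfloor+1\ge32d_\psi/\mu$. By Lemma 5 and Markov's inequality, each $\hat m_j$ has squared error at most $\mu/16$ with probability at least $1/2$. So the hypothesis of Lemma 6 holds with probability at least $1-2^{-J}\ge1-\delta/4$. We condition on such first-stage estimates.

**Proof of (i).** Lemma 6 with $n=\lfloor T/2\rfloor$ gives $\sigma_{\min}(M)^2\ge c\mu qT$ with probability at least $1-\delta/4$. By (2), $\hat W-W^*=G_jM^{-1}$ for the selected $j$. Lemma 9(d) and a union bound show that, with probability at least $1-\delta/2$, every $j$ satisfies
$$\|G_j\|_F\le\sqrt{d_xd_\phi}+\sqrt{2\log(4J/\delta)},\qquad\|G_j\|\le\sqrt{d_x}+\sqrt{d_\phi}+\sqrt{2\log(4J/\delta)}.$$
The first inequality gives the estimation bound.

For any policy and initial state, the trajectory laws under $W^*$ and $\hat W$ have Kullback–Leibler (KL) divergence at most $H\|\hat W-W^*\|^2/2$. By Pinsker's inequality the two values differ by at most $H^{3/2}\|\hat W-W^*\|/2$. The plug-in policy therefore has suboptimality at most $H^{3/2}\|\hat W-W^*\|$, and the second inequality finishes (i).

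**Proof of (ii).** We may assume that $\mu qT\ge C_1K^3H\iota$ for a large absolute constant $C_1$, since otherwise the claimed bound exceeds $H$. As $q\le H$, this gives
$$n\mu\ge Cd_\phi\log(4K/\delta),\qquad N\ge\frac{\mu qT}{256K}\ge4K^2H\iota .$$
In particular $\lambda_0=2K\eta\le1/H$. By Lemma 6, all $K$ summaries pass the test in Step 2 of the algorithm with probability at least $1-\delta/4$.

*Step 1: the true operators.* For $0\le\ell\le K$ define
$$(\mathbb T_h^\ell V)(x)=\max_a\{r_h(x,a)+\rho_{\lambda_\ell}(V;P(\cdot\mid x,a))\}.$$
Write $\mathbb T^\ell_{s:t}=\mathbb T^\ell_s\cdots\mathbb T^\ell_{t-1}$, with $\mathbb T^\ell_{t:t}$ the identity, and likewise for $\hat{\mathbb T}$. All these one-step operators are monotone, commute with the addition of constants, and increase the oscillation by at most one. Every function below therefore has oscillation at most $H$. By Lemma 8(a), $\mathbb T_h^{\ell-1}V\le\mathbb T_h^\ell V$.

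For the analysis only, set $\hat V_1=\mathbb T^0_{1:H+1}0$. Backward induction shows that, for every policy $\pi$,
$$\exp(-\lambda_0\hat V_1(x))\le\mathbb E_\pi\Big[\exp\Big(-\lambda_0\sum_{h=1}^Hr_h\Big)\Bigm|x_1=x\Big].$$
The return lies in $[0,H]$. By Hoeffding's lemma the right side is at most $\exp(-\lambda_0V_1^\pi(x)+\lambda_0^2H^2/8)$. Hence
$$\hat V_1\ge V_1^*-\lambda_0H^2/8.\tag{7}$$

*Step 2: one level.* Fix $1\le\ell\le K-1$ and condition on the earlier batches and their kernels. Consider the functions $\mathbb T^{\ell-1}_{h+1:t}\hat V_t$ and $\mathbb T^{\ell}_{h+1:t}\hat V_t$, where $[s,t)$ is a block that is split at $p$ at this level and $p\le h<t$. There are at most $2H$ of them, and none depends on batch $\ell$. Apply Lemma 7 with $\lambda=\lambda_\ell+\eta$. Outside an event of probability $\delta/(4K)$, each of these functions $V$ satisfies
$$\mathbb T_h^{\ell-1}V-b\le\hat{\mathbb T}^\ell_hV\le\mathbb T_h^\ell V+b .$$
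If $\hat{\mathbb T}^\ell_{h+1:t}\hat V_t\le\mathbb T^\ell_{h+1:t}\hat V_t+(t-h-1)b$, then monotonicity gives
$$\hat{\mathbb T}^\ell_{h:t}\hat V_t\le\hat{\mathbb T}^\ell_h\mathbb T^\ell_{h+1:t}\hat V_t+(t-h-1)b\le\mathbb T^\ell_{h:t}\hat V_t+(t-h)b.$$
The lower bound propagates in the same way. Backward induction from $h=t-1$ to $h=p$ yields
$$\mathbb T^{\ell-1}_{p:t}\hat V_t-(t-p)b\ \le\ \hat V_p\ \le\ \mathbb T^{\ell}_{p:t}\hat V_t+(t-p)b.\tag{8}$$

*Step 3: the invariant.* We claim that after level $\ell$ there are constants $\kappa_{s,t}$, one for each current block, such that
$$\hat V_s\le\mathbb T^\ell_{s:t}\hat V_t+\kappa_{s,t},\qquad\sum_{[s,t)}\kappa_{s,t}\le2\ell Hb.\tag{9}$$
For $\ell=0$ this is the definition of $\hat V_1$. Suppose it holds after level $\ell-1$. A block of length one keeps its constant, because $\mathbb T_h^{\ell-1}\le\mathbb T_h^\ell$. If $[s,t)$ is split at $p$, the upper bound in (8) allows $\kappa_{p,t}=(t-p)b$. The lower bound in (8) gives
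$$\hat V_s\le\mathbb T^{\ell-1}_{s:p}\mathbb T^{\ell-1}_{p:t}\hat V_t+\kappa_{s,t}\le\mathbb T^{\ell}_{s:p}\hat V_p+\kappa_{s,t}+(t-p)b,$$
which allows $\kappa_{s,p}=\kappa_{s,t}+(t-p)b$. The blocks are disjoint, so the sum of the constants grows by at most $2Hb$. This proves (9).

*Step 4: the policy.* After level $K-1$ the blocks are $[h,h+1)$. Apply Lemma 7 to batch $K$, with $\lambda=\eta$ and the functions $\hat V_2,\dots,\hat V_{H+1}$. Use (9), then the left side of (6), then the right side of (6) at the action $\hat\pi_h(x)$:
$$\begin{aligned}\hat V_h(x)&\le(\hat{\mathbb T}^K_h\hat V_{h+1})(x)+b+\kappa_{h,h+1}\\&\le r_h(x,\hat\pi_h(x))+\int\hat V_{h+1}\,dP(\cdot\mid x,\hat\pi_h(x))+2b+\kappa_{h,h+1}.\end{aligned}$$
Iterating over $h$ gives $\hat V_1\le V_1^{\hat\pi}+2KHb$. Together with (7),
$$\|V_1^*-V_1^{\hat\pi}\|_\infty\le\frac{K\eta H^2}4+\frac{CKH\iota}{\eta N}\le CK\sqrt{\frac{H^3\iota}N}\le C\sqrt{\frac{K^3H^3\iota}{\mu qT}}.$$
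The failure probabilities sum to at most $3\delta/4$. ∎

### B.2 Proof of Theorem 2(i)

In both parts of Theorem 2 we take $d_x=1$ and start the logged episodes at $0$. For larger $d_x$, append zero rows to $W^*$. The new coordinates are pure noise and only randomize the policy.

*The instances.* Let $p=d-1$ and $L=10\sqrt H$, and let $[x]$ denote $x$ clipped to $[-L,L]$. The reward is $r_h(x,a)=1/2+[x]/(2L)$. There are ordinary actions $v\in\{\pm1\}^p$ and, separately, probes $i\in\{0,\pm1,\dots,\pm p\}$. Their features are
$$\phi(x,v)=\tfrac1{\sqrt2}\big([x]/L,\ v/\sqrt p\big),\qquad\phi(x,i)=\tfrac1{\sqrt2}(-1,\ u_i),$$
where $u_0=0$ and $u_{\pm i}$ is plus or minus the $i$th basis vector of $\mathbb R^p$. For $\tau\in\{\pm1\}^p$ let
$$W_\tau=\sqrt2\,(L,\ \alpha\tau^\top),\qquad\alpha=\min\Big\{\frac1{8\sqrt{\mu qT}},\ \frac1{4\sqrt{pH}}\Big\}.$$
Then $\|W_\tau\|\le15\sqrt H$. The next state has mean $[x]+\alpha\,\tau\cdot v/\sqrt p$ after an ordinary action. After a probe its mean is $-L+\alpha\,\tau\cdot u_i\le-L+\alpha\sqrt p$.

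The instrument equals each nonzero probe with probability $\mu$, and equals the probe $0$ otherwise. The behavior policy plays $a=z$, and $\psi(z)$ is the feature vector of the probe $z$. Thus $m=\psi$ and $A=B=\operatorname{diag}(1/2,\mu I_p)$, so $\mu_{\rm IV}=\mu$. All these instances lie in $\mathfrak M$.

*The signs cannot be learned.* Draw $\tau$ uniformly, run the learner, and run $\hat\pi$ for one evaluation episode from $x_1=0$. Compare two values of $\tau$ that differ in one coordinate.

- Each logged transition contributes KL divergence $2\mu(2\alpha)^2/2=4\mu\alpha^2$.
- When $q=1$, the recorded current state is independent of $(z,a,x')$ and is either $0$ or a copy of $x'$. It contributes at most $4\mu\alpha^2$ more.
- The evaluation episode contributes at most $2H\alpha^2$.

The joint laws of the data and the evaluation episode therefore have KL divergence at most $8\mu qT\alpha^2+2H\alpha^2\le1/4$. Their total variation distance is at most $\sqrt{1/8}<3/8$.

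Let $\mathcal F_{h,i}$ be the event that the evaluation action $a_h$ is a probe or has $i$th coordinate different from $\tau_i$. Pairing values of $\tau$ along coordinate $i$, as in Assouad's lemma, gives $\mathbb P(\mathcal F_{h,i})\ge(1-3/8)/2=5/16$.

Let $\mathcal E$ be the event that all partial sums of the evaluation noise have absolute value at most $4\sqrt H$. Kolmogorov's maximal inequality gives $\mathbb P(\mathcal E)\ge15/16$. With $D_h=\sum_i\mathbf 1_{\mathcal F_{h,i}}$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal E}D_h]\ge p/4.\tag{10}$$

*Mistakes accumulate.* Let $y_h$ be the trajectory from $y_1=0$ that always plays $v=\tau$ and uses the same noise. By induction $y_h\ge x_h$, so $\Delta_h:=[y_h]-[x_h]\ge0$.

Work on $\mathcal E$. Since $H\alpha\sqrt p\le\sqrt H/4$, we have $|y_h|\le L/2$ for all $h$. Consequently $\Delta_{h+1}\ge\min\{y_{h+1}-x_{h+1},L/2\}$. After an ordinary action, $y_{h+1}-x_{h+1}=\Delta_h+2\alpha D_h/\sqrt p$. After a probe, $y_{h+1}-x_{h+1}\ge y_h+L\ge L/2$. In both cases
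$$\Delta_{h+1}\ge\min\{\Delta_h+2\alpha D_h/\sqrt p,\ L/2\}.$$
The increments $2\alpha D_h/\sqrt p$ sum to at most $2H\alpha\sqrt p\le L/2$. Hence $\Delta_h\ge(2\alpha/\sqrt p)\sum_{j<h}D_j$ on $\mathcal E$.

By (10), the suboptimality averaged over $\tau$ is at least
$$\frac1{2L}\sum_{h=1}^H\mathbb E\Delta_h\ge\frac{H(H-1)\alpha\sqrt p}{8L}\ge\frac{H^{3/2}\alpha\sqrt p}{160}.$$
Substituting $\alpha$ and using $p\ge d/2$ proves the claim. ∎

### B.3 Proof of Theorem 2(ii)

*The instances.* Let $\mathcal A=\{-1,0,1\}$, $\phi(x,a)=a$, $W^*=\tau\in\{\pm1\}$ and $r_h(x,a)=\mathbf 1\{x>0\}$. Let $\gamma$ be the standard normal density, and set
$$f(y)=\gamma(|y|+1)=\min_{a\in\mathcal A}\gamma(y-a),\qquad\nu=\int f=0.3173\ldots$$
Note that $\nu^2>1/10$.

Fix a large number $\Lambda$ and a vector $\beta\in[-\Lambda,\Lambda]^{k-1}$. With probability $1-10\mu$ a transition is inactive, meaning $z=0$ and $s=0$. Otherwise it is active, and
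$$z=(g,\ \beta\cdot g+s),$$
where $g$ is uniform on $[-1,1]^{k-1}$ and $s$ is an independent uniform sign. Let the instrument space be the ball of radius $k(\Lambda+1)$ in $\mathbb R^k$, and let $\psi(z)=z/(k(\Lambda+1))$. Then $B$ is invertible, and $s$ is a linear function of $\psi(z)$.

If $s\ne0$, the behavior policy plays $a=s$ with probability $f(e+\tau s)/\gamma(e)\le1$. In all other cases it plays $0$. Thus $m(z)=\nu s$ and $\mu_{\rm IV}=10\mu\nu^2\ge\mu$. These instances lie in $\mathfrak M$.

*Without $s$, the data say nothing about $\tau$.* Given $s=\pm1$, the next state has sub-density $f(y)$ on $\{a=s\}$ and $\gamma(y)-f(y+\tau s)$ on $\{a=0\}$. Averaging over $s$ gives $f(y)/2$ on each of $\{a=1\}$ and $\{a=-1\}$. On $\{a=0\}$ it gives $\gamma(y)-(f(y+1)+f(y-1))/2$. None of these depends on $\tau$.

Draw $\beta$ uniformly from its cube. Define reference data by replacing each active instrument with $(g,\beta\cdot g)$. Every recorded current state is $0$, a previous next state, or an independent copy of one. So the law of the reference data does not depend on $\tau$.

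*The instrument hides $s$.* By Markov's inequality, at least $k$ observed transitions are active with probability at most $10\mu qT/k\le1/10$. Otherwise the active vectors $g_t$ are almost surely linearly independent, and there is a minimum-norm $\beta_0$ with $\beta_0\cdot g_t=s_t$ for all active $t$.

Condition on the activity indicators, states, actions, $g_t$ and $s_t$. Their joint law depends on neither $\beta$ nor $\Lambda$. The actual data are the reference data with $\beta+\beta_0$ in place of $\beta$. The conditional laws of these two vectors are within $\min\{1,\|\beta_0\|_1/(2\Lambda)\}$ in total variation. By dominated convergence, the expected contribution of this term is at most $1/10$ for large $\Lambda$.

For each $\tau$, the law of the data averaged over $\beta$ is thus within $1/5$ of the reference law. The two averaged laws are within $2/5$ of each other.

*No policy is good for both signs.* Start at $x_1=0$. At each step $h<H$, playing $a_h\ne\tau$ loses at least $\int_0^1\gamma>1/3$ in expected next reward. For $h\ge2$, the density of $x_h$ is at least $f$ under either sign and any policy. So every fixed policy satisfies
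$$\mathbb P_{\tau=1}(a_h\ne1)+\mathbb P_{\tau=-1}(a_h\ne-1)\ge\nu .$$
For $h=1$ this sum is at least one. The suboptimalities of the policy under the two signs therefore add up to at least $\nu(H-1)/3$. Integrating against the common part of the two data laws, whose mass is at least $3/5$, bounds the average risk below by $\nu(H-1)/10\ge cH$. ∎

### B.4 Proof of Proposition 4

Let $\mathcal A=\{1,\dots,p\}$, $\phi(x,i)=1/2+i/(2p)$ and $\psi=1$. Episodes start at $0$, and the behavior policy always plays $p$, so $\mu_{\rm IV}=1$. Index the state coordinates by $0,\dots,p$. For $\tau\in\mathcal A$, let $W_\tau$ have entry $12p$ in coordinate $0$, entry $1$ in coordinate $\tau$, and zeros elsewhere.

Let $j(x)$ be the element of $\mathcal A$ nearest to $(x^{(0)}-6p)/6$. Take $r_1=0$ and $r_2=\mathbf 1\{x^{(j(x))}>0\}$. After action $i$, we have $j(x_2)=i$ with probability at least $0.997$. So action $\tau$ has value at least $0.997\int_{-\infty}^{1/2}\gamma>0.68$, and every other action has value at most $0.503$. The gap exceeds $1/6$.

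A record has KL divergence at most $2$ between any two values of $\tau$. For uniform $\tau$, Fano's inequality shows that the first action differs from $\tau$ with probability at least $1-(2T+\log2)/\log p\ge1/2$. ∎

## Appendix C. Proofs of Lemmas in Appendix B

### C.1 Proof of Lemma 5

Let $z_0\sim\mathcal P_z$ be independent of the group. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $\psi(z_0)^\top,\dots,\psi(z_{n_0})^\top$. Before projection onto the unit ball, the estimate at $z_0$ equals $\sum_{s\ge1}\Pi_{0s}\phi_s$. Assumption 5 gives $m(z_0)=\sum_{s\ge0}\Pi_{0s}m(z_s)$. The error is therefore
$$-\Pi_{00}m(z_0)+\sum_{s\ge1}\Pi_{0s}(\phi_s-m(z_s)).$$
Given the instruments, the vectors $\phi_s-m(z_s)$ are independent and centered, with second moments at most one. Also $\|m\|\le1$. So the conditional mean squared error is at most $\sum_{s\ge0}\Pi_{0s}^2=\Pi_{00}$. By exchangeability, $\mathbb E\Pi_{00}=\mathbb E\operatorname{tr}\Pi/(n_0+1)\le d_\psi/(n_0+1)$. Projection onto the unit ball does not increase the error. ∎

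### C.2 Proof of Lemma 6

Write $\hat m=\hat m_j$ for the accurate estimate, and let $S=\mathbb E[\hat m\hat m^\top]$. For a unit vector $u$ we have $\|u\cdot m\|_{L^2}\ge\sqrt\mu$ and $\|u\cdot(\hat m-m)\|_{L^2}\le\sqrt\mu/4$. Hence $S\succeq(\mu/2)I$. The function $w=S^{-1/2}\hat m$ satisfies $\mathbb E[ww^\top]=I$ and $\|w\|^2\le2/\mu$.

The number $\|\mathbb E[w\phi^\top]u\|=\|\mathbb E[wm^\top]u\|$ is the norm of the $L^2$ projection of $u\cdot m$ onto the span of the coordinates of $w$. That span contains $u\cdot\hat m$, so
$$\|\mathbb E[w\phi^\top]u\|\ge\tfrac34\sqrt\mu .$$

Let $\Xi$ have rows $w(z_t)^\top$. The $nq$ instruments are i.i.d., so Lemma 9(c) gives $\|\Xi\|^2\le2nq$ except with probability $d_\phi\exp(-n\mu/6)$.

The averages of $w\phi^\top$ within records are i.i.d. matrices with mean $\mathbb E[w\phi^\top]$. Their Frobenius norm is at most $\sqrt{2/\mu}$, and its second moment is at most $d_\phi$ by Jensen's inequality. Lemma 9(b) gives
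$$\big\|\Xi^\top\Phi/(nq)-\mathbb E[w\phi^\top]\big\|_F\le\sqrt\mu/4$$
except with probability $2\exp(-n\mu/(48d_\phi))$. The two exceptional probabilities sum to at most $\delta'$.

The columns of $\Xi$ lie in the span of $U_j$, so $\Xi^\top=\Xi^\top U_jU_j^\top$. For every unit vector $u$,
$$\|M_j^\top u\|=\|U_j^\top\Phi u\|\ge\frac{\|\Xi^\top\Phi u\|}{\|\Xi\|}\ge\frac{nq\sqrt\mu/2}{\sqrt{2nq}}=\sqrt{nq\mu/8}.$$
Finally, $\sigma_{\min}(M)\ge\sigma_{\min}(M_j)$ by the choice of the summary. ∎

### C.3 Proof of Lemma 7

*Concentration at fixed indices.* For $j\le J$ and $i\le N$, put $G_{j,i}=G_j/\sqrt N+\Gamma_i-\bar\Gamma$. For fixed $j$ these matrices are jointly Gaussian. Each entry has variance one, and corresponding entries for different $i$ have covariance $1/N-1/N=0$. So $G_{j,1},\dots,G_{j,N}$ are independent standard Gaussian matrices.

Fix $j$, a function $V$ from the collection, and points $\omega\in\mathcal C$ and $u\in2\mathcal C$. Define
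$$Q=\mathcal N(W^*u,I),\qquad Q_i=\mathcal N\big(W^*u+G_{j,i}\omega,\ (1-\|\omega\|^2)I\big),\qquad\hat Q=\frac1N\sum_iQ_i .$$
Let $f$ be the function in Lemma 8(b), and let $v=\operatorname{Var}_Q(V)$. Since $\mathbb EQ_i=Q$, the variables $Q_if\in[0,H]$ are i.i.d. with mean $Qf$. By Jensen's inequality their variance is at most $\operatorname{Var}_Q(f)\le v$.

Set $s=\log(16HJK|\mathcal C|^2/\delta)\le C\iota$. Apply Lemma 9(a), take a union bound over all $(j,V,\omega,u)$, and then use Lemma 8(b). With probability at least $1-\delta/(4K)$, simultaneously for all these indices,
$$|\rho_\lambda(V;\hat Q)-\rho_\lambda(V;Q)|\le3\sqrt{\frac{2vs}N}+\frac{3Hs}N\le\frac{\eta v}6+\frac{30s}{\eta N}.$$
The last step uses the arithmetic-geometric mean inequality and $\eta H\le1$. Lemma 8(a) absorbs the variance term:
$$\rho_{\lambda+\eta}(V;Q)-\frac{30s}{\eta N}\le\rho_\lambda(V;\hat Q)\le\rho_{\lambda-\eta}(V;Q)+\frac{30s}{\eta N}.\tag{11}$$
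No independence between $M_j$ and $G_j$ has been used. On this event we may choose the indices after seeing the data.

*Passing to the actual kernel.* Suppose $\sigma_{\min}(M)\ge2\sqrt N$ and fix $(x,a)$. Let $j$ be the selected index, let $\omega=\omega(x,a)$, and let $u\in2\mathcal C$ be within $2\zeta$ of $\phi(x,a)$. The vector $\sqrt NM^{-1}\phi(x,a)$ has norm at most $1/2$, so it is within $\zeta$ of $\omega$.

By (2), the $i$th component of (3) has mean $W^*M\omega/\sqrt N+G_{j,i}\omega$. Since $\|M\|\le\|\Phi\|\le\sqrt{HT}$,
$$\|W^*M\omega/\sqrt N-W^*u\|\le R\zeta(\sqrt{HT}+2)\le1/N.$$
Also $\|W^*\phi(x,a)-W^*u\|\le1/N$. By Pinsker's inequality, two Gaussians with a common covariance $tI$, $t\ge3/4$, have total variation distance at most the distance between their means. So $\hat P(\cdot\mid x,a)$ is within $1/N$ of $\hat Q$, and $P(\cdot\mid x,a)$ is within $1/N$ of $Q$.

By Lemma 8(b), each of these replacements changes a term of (11) by at most $3H/N\le3/(\eta N)$. This proves (6). ∎

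## Appendix D. Supporting Lemmas

**Lemma 8.** Let $\operatorname{osc}V\le H$ and $0\le\lambda\le\lambda'\le1/H$, and let $P,Q$ be probability measures.

(a) $\rho_\lambda(V;P)-\rho_{\lambda'}(V;P)\ge(\lambda'-\lambda)\operatorname{Var}_P(V)/6$.

(b) Let $f=(1-\exp(-\lambda(V-\inf V)))/\lambda$, read as $V-\inf V$ when $\lambda=0$. Then $0\le f\le H$, $\operatorname{Var}_P(f)\le\operatorname{Var}_P(V)$, and
$$|\rho_\lambda(V;P)-\rho_\lambda(V;Q)|\le3|Pf-Qf|\le3H\operatorname{TV}(P,Q).$$

*Proof.* (a) Let $g(t)=\log P\exp(-tV)$, so that $\rho_\lambda=-\int_0^1g'(\lambda t)\,dt$. The number $g''(t)$ is the variance of $V$ under the measure with density $\exp(-tV-g(t))$ relative to $P$. This density is at least $1/3$ for $0\le t\le1/H$, so $g''(t)\ge\operatorname{Var}_P(V)/3$. Hence $\partial_\lambda\rho_\lambda=-\int_0^1tg''(\lambda t)\,dt\le-\operatorname{Var}_P(V)/6$.

(b) The function $f$ is a nondecreasing 1-Lipschitz transform of $V-\inf V$ that vanishes at zero. This gives the first two claims. For $\lambda>0$ we have $\rho_\lambda(V;P)=\inf V-\lambda^{-1}\log(1-\lambda Pf)$ and $1-\lambda f\ge1/3$. The mean value theorem gives the last claim. The case $\lambda=0$ is immediate. ∎

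**Lemma 9 (Standard concentration inequalities).**

(a) (Bernstein's inequality.) The mean of $N$ i.i.d. variables in $[0,H]$ with variance at most $v$ is within $\sqrt{2vs/N}+Hs/N$ of its expectation with probability at least $1-2\exp(-s)$.

(b) (Pinelis, 1994, Theorem 3.4, in Bernstein form.) Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a Hilbert space, with $\|\xi_i\|\le L$ and $\mathbb E\|\xi_i\|^2\le v$. Then $\mathbb P(\|n^{-1}\sum_i\xi_i\|\ge t)\le2\exp(-nt^2/(2v+2Lt/3))$.

(c) (Tropp, 2012, Theorem 1.1.) Let $w_1,\dots,w_n\in\mathbb R^d$ be i.i.d., with $\mathbb E[w_iw_i^\top]=I$ and $\|w_i\|^2\le L$. Then $\mathbb P(\|\sum_iw_iw_i^\top\|\ge2n)\le d\exp(-n/(3L))$.

(d) (Gaussian concentration; Davidson and Szarek, 2001.) For a standard Gaussian $d_1\times d_2$ matrix $G$, each of the events $\|G\|>\sqrt{d_1}+\sqrt{d_2}+t$ and $\|G\|_F>\sqrt{d_1d_2}+t$ has probability at most $\exp(-t^2/2)$.
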